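# A Short Proof of Sign Consistency for the Adaptive LASSO in Spatial Panel Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the theorem of Lam and Souza that the adaptive LASSO recovers the signs of all entries of the spatial weight matrices of a panel of $N$ time series. As in their work, the noise variance decays with the sample size, the covariates are non-degenerate, the non-zero weights are bounded away from zero and number $o(N)$, and the estimators are global minimizers. The rows without links determine the regression parameter so accurately that the problem splits into $N$ ordinary LASSO problems. Their estimation error bounds follow from the same argument, and most of their rate conditions are not needed. We also show that their restricted eigenvalue condition is incompatible with decaying noise variance. Our proof does not use this fact. It assumes a weaker, row-wise condition, which we verify for a class of examples.

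*Key words and phrases.* Adaptive LASSO; sign consistency; spatial weight matrices; restricted eigenvalue; oracle inequalities.

## 1 Introduction

Spatial autoregressive models describe the cross-sectional dependence of a panel through weight matrices, which the analyst usually fixes in advance. Lam and Souza [2014], called LS below, estimate these matrices by the adaptive LASSO of Zou [2006]. Their main theorem (Theorem 5 of LS) says that every entry is estimated with the correct sign, given decaying noise variance, sparsity and a restricted eigenvalue condition. Other penalized estimators of weight matrices are studied by Ahrens and Bhattacharjee [2015], Lam and Souza [2019] and Merk and Otto [2020]. We know of no second proof of the theorem of LS.

Two features make the theorem difficult. The response is among the regressors. Also, a parameter $\beta$ common to all $N$ equations multiplies one of the unknown matrices, so the criterion is not convex. LS treat all $2N^2$ weights as one vector. They split the error in $\beta$ into five terms and derive a cone inequality and an $L_2$ bound for the whole vector. They then check the optimality conditions through a partitioned inverse and ten remainder terms. Their bounds grow with the number $n$ of non-zero weights, which leads to several rate conditions on $n$.

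In this paper we work one row at a time. The assumptions of LS include $n=o(N)$, so nearly all rows have no links. Each such row pays for any error in $\beta$, and the few other rows cannot gain enough to compensate. One comparison with the true parameter therefore shows that the error in $\beta$ is of smaller order than the tuning parameter. At that accuracy, each row is an ordinary LASSO problem with boundedly many non-zero coefficients. This is Proposition 1, and the sign theorem follows by applying it twice. No result of LS is used.

One hypothesis of LS needs repair. Lemma 1 shows that their restricted eigenvalue tends to zero with the noise variance, although it is assumed bounded away from zero. As printed, their theorem is therefore vacuously true. We do not offer this as a proof. We prove the full conclusion under a weaker condition that can be satisfied, and the printed theorem is a special case.

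Several ingredients are borrowed. The cone argument is that of Bickel et al. [2009]. Equation-by-equation analysis is used by Meinshausen and Bühlmann [2006] and by Kock and Callot [2015], whose equations share no parameter. Treating both stages as cases of one weighted LASSO follows van de Geer et al. [2011]. Removing a coefficient through its own optimality condition is as in Zou [2006]. The passage from population to sample restricted eigenvalues is the entrywise one that LS also use. Our contribution is the bound on $\beta$ that separates the rows, together with the repair of the hypothesis.

Sections 2 and 3 describe the model and the estimators. Section 4 gives the assumptions, two examples and the results. Section 5 concludes, and section 6 contains the proofs.

## 2 The Model

The observations satisfy

$$y_t=W_1^*y_t+W_2^*X_t\beta^*+\epsilon_t,\qquad t=1,\dots,T,\tag{2.1}$$

where $y_t,\epsilon_t\in\mathbb R^N$ and $X_t$ is $N\times K$. The integer $K$ and the vector $\beta^*$ are fixed, with $\beta_1^*=1$. The diagonal entries of $W_1^*$ are $0$ and those of $W_2^*$ are $1$. In every row of either matrix, the off-diagonal absolute values sum to at most a constant $\eta<1$.

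Write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the largest absolute row sum and $\|\cdot\|_{\max}$ for the largest absolute entry. Summing the Neumann series gives

$$y_t=\Pi(W_2^*X_t\beta^*+\epsilon_t),\qquad \Pi=(I_N-W_1^*)^{-1},\qquad\|\Pi\|_\infty\le(1-\eta)^{-1}.\tag{2.2}$$

Let $\theta_i\in\mathbb R^{2N}$ be row $i$ of $(W_1,W_2)$, and let $b_i\in\mathbb R^N$ be row $i$ of $W_2$. Let $\xi$ collect all the $\theta_i$. Put

$$m_t(\beta)=\begin{pmatrix}y_t\\X_t\beta\end{pmatrix},\qquad m_t=m_t(\beta^*).$$

Equation $i$ of (2.1) then reads $y_{ti}=\theta_i^{*\mathrm T}m_t+\epsilon_{ti}$.

Coordinates $i$ and $N+i$ of $\theta_i$ are known, and we call the others *free*. Let $J_i$ be the set of free coordinates at which $\theta_i^*$ is non-zero, and $J_i^c$ the set of remaining free coordinates. Row $i$ is *empty* if $J_i=\emptyset$. Put $n_i=|J_i|$ and $n=\sum_in_i$. Let $J$ and $J^c$ be the corresponding sets of coordinates of $\xi$, and let $\xi_{\min}$ be the smallest absolute entry of $\xi^*_J$.

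## 3 Penalized Estimation of the Weight Matrices

For scalar series $p$ and $q$, write $\langle p,q\rangle=T^{-1}\sum_tp_tq_t$ and $\|p\|_T^2=\langle p,p\rangle$. A dotted or omitted time index denotes the whole series. For example, $b^{\mathrm T}Xg=(b^{\mathrm T}X_tg)_{t\le T}$.

Given weights $v_{ij}\in[0,\infty]$, with the convention $\infty\cdot0=0$, consider

$$\min_{\xi,\beta}\ \sum_{i=1}^N\Big\{\tfrac12\big\|y_{\cdot i}-\theta_i^{\mathrm T}m(\beta)\big\|_T^2+P_i(\theta_i)\Big\},\qquad P_i(\theta_i)=\gamma_T\sum_{j\text{ free}}v_{ij}|\theta_{ij}|,\tag{3.1}$$

subject to $\sum_{j\ne i}|w_{1,ij}|<1$ and $\sum_{j\ne i}|w_{2,ij}|<1$ for every $i$. In particular, $b_{ii}=1$ and $\|b_i\|_1\le2$. Our arguments hold whether or not $\beta_1=1$ is imposed in (3.1).

The LASSO estimator $(\widetilde\xi,\widetilde\beta)$ is any global minimizer with all $v_{ij}=1$. The adaptive LASSO estimator $(\widehat\xi,\widehat\beta)$ is any global minimizer with $v_{ij}=|\widetilde\theta_{ij}|^{-k}$, for a fixed $k>0$. For integer $k$, these are the estimators (3.2) and (3.3) of LS.

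## 4 Properties of the Estimators

### 4.1 Assumptions and notation

Let $x_t=\mathrm{vec}(X_t)$ and $\Sigma_0=E(m_tm_t^{\mathrm T})$. Let $\lambda_T=c_\lambda T^{-1/2}\log^{1/2}(T\vee N)$ for a constant $c_\lambda>0$. For $L>1$ define

$$\mathcal C_i=\{a\in\mathbb R^{2N}:a_i=a_{N+i}=0,\ \|a_{J_i^c}\|_1\le L\|a_{J_i}\|_1\},$$

$$\kappa_L=\inf\left\{\frac{(a^{\mathrm T}\Sigma_0a)^{1/2}}{\|a_{J_i}\|}:\ 1\le i\le N,\ a\in\mathcal C_i\setminus\{0\}\right\}.$$

Note that $\mathcal C_i=\{0\}$ for an empty row. The constants in the following assumptions do not depend on $N$ or $T$.

**H1.** $\xi_{\min}\ge\tau>0$. Hence $n_i\le2/\tau$ for every $i$.

**H2.** $E\epsilon_{tj}^2\le\sigma_0^2\delta_T$ for all $j$, where $\delta_T\to0$.

**H3.** The vector $(x_t,\epsilon_t)$ has mean zero and second moments not depending on $t$. Moreover $E(\epsilon_tx_t^{\mathrm T})=0$, $Ex_{tj}^2\le\sigma_{\max}^2$ and $\lambda_{\min}(Ex_tx_t^{\mathrm T})\ge u>0$.

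**H4.** For some constant $L>1$, $\kappa_L$ is bounded away from zero.

**H5.** $\lambda_T=o(\delta_T^{1/2})$ and $1\le n=o(N)$. Also $\gamma_T=B\delta_T$ for a constant $B>c_\eta(L+1)/(L-1)$, where $c_\eta=\sigma_0^2/(1-\eta)$.

Put $s_t=(x_t^{\mathrm T},\delta_T^{-1/2}\epsilon_t^{\mathrm T})^{\mathrm T}$. We work on the event

$$\mathcal A=\Big\{\Big\|T^{-1}\sum_{t=1}^Ts_ts_t^{\mathrm T}-E(s_ts_t^{\mathrm T})\Big\|_{\max}<\lambda_T\Big\}.$$

In the notation of LS this is $\mathcal A_1\cap\mathcal A_3\cap\mathcal A_4$. It contains their event $\mathcal A_1\cap\dots\cap\mathcal A_4\cap\mathcal M$.

The next assumption serves only to bound $P(\mathcal A)$. Here $\|Z\|_{L^p}=(E|Z|^p)^{1/p}$.

**H6.** $s_t=F(\dots,\omega_{t-1},\omega_t)$ for i.i.d. inputs $\omega_t$. Let $s_t'$ be obtained by replacing $\omega_0$ with an independent copy. For some $w>2$ and $\alpha>1/2-1/w$, and all $j$ and $t_0\ge1$,

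$$\|s_{tj}\|_{L^{2w}}\le C,\qquad\sum_{t\ge t_0}\|s_{tj}-s'_{tj}\|_{L^{2w}}\le Ct_0^{-\alpha}.$$

These conditions compare with the assumptions A1–A8 of LS as follows.

- H1 is A1, in the sense in which LS use it to prove their Theorem 5.
- H2 is A2, and H3 follows from A3, A7 and the variance bound in A4.
- H5 with $L=3$ follows from the hypotheses of their Theorem 3. These include $\lambda_T=o(\delta_T^{1/2})$ and $n=o(N\log^{-2/q}(T\vee N))$ for some $q>0$, and they force $n\ge1$. Their tuning parameter is $2D\delta_T$ for a constant $D>c_\eta$.
- H6 follows from their representation (4.1), A5, A6 and their condition on $\alpha$.

It remains to compare H4 with A8. With coordinates grouped by row, the population Gram matrix of LS is $\Sigma=I_N\otimes\Sigma_0$. They define $\kappa(n)$ as the minimum of $\|\Sigma^{1/2}a\|/\|a_R\|$ and $\|\Sigma^{1/2}a\|/\|a_{R^c}\|$ over all $|R|\le n$ and all non-zero $a\in\mathbb R^{2N^2}$ with $\|a_{R^c}\|_1\le c_0\|a_R\|_1$. Here $c_0=8\xi_{\min}^{-k}-1>7$. Assumption A8 requires $\kappa(n)$ to be bounded away from zero.

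**Lemma 1.** *Assume H2, H3 and $1\le n<N$. Then* (a) *$\kappa_3\ge\kappa(n)$, and* (b) *$\kappa(n)\le\sigma_0\delta_T^{1/2}$.*

*Proof.* For (a), take $L=3$, place a non-zero $a\in\mathcal C_i$ in block $i$ with zeros elsewhere, and let $R=J_i$. This pair is admissible in the definition of $\kappa(n)$.

For (b), choose an empty row $j$. Let $a\in\mathbb R^{2N}$ have entries $1$ and $-1$ at coordinates $j$ and $N+j$, and zeros elsewhere. Then $a^{\mathrm T}m_t=\epsilon_{tj}$, so $a^{\mathrm T}\Sigma_0a\le\sigma_0^2\delta_T$. Place $a$ in any block and let $R$ be one of its two non-zero coordinates. □

Part (a) shows that A8 implies H4. Part (b) shows that A8 and A2 cannot both hold, and it plays no part in the proofs below. The defect of A8 is that it tests every small set $R$, whereas H4 tests only the true supports.

### 4.2 Two examples

**Example 1 (H4 can be satisfied).** Assume H1–H3 and $W_2^*=I_N$. Let the non-zero entries $w_{ij}$ of $W_1^*$ be the edges of vertex-disjoint directed cycles.

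Take consecutive edges $i\to j\to l$, so that $J_i=\{j\}$. Split $a\in\mathcal C_i$ into halves $a',a''\in\mathbb R^N$ and put $p=\Pi^{\mathrm T}a'+a''$. Then $a^{\mathrm T}m_t=p^{\mathrm T}X_t\beta^*+a'^{\mathrm T}\Pi\epsilon_t$, so $a^{\mathrm T}\Sigma_0a\ge u\|p\|^2$.

Since $a''_i=0$, coordinates $j$ and $l$ of the identity $a'=(I_N-W_1^{*\mathrm T})(p-a'')$ give

$$|a'_j+a''_j|\le2\|p\|,\qquad|a'_l+a''_l-w_{jl}a''_j|\le2\|p\|.$$

Therefore

$$\|a_{J_i^c}\|_1\ge|a''_j|+|a'_l|+|a''_l|\ge(1+\tau)|a'_j|-6\|p\|.$$

For $L=1+\tau/2$ this yields $|a'_j|\le12\|p\|/\tau$, so $\kappa_L\ge\tau u^{1/2}/12$.

If all cycles have length two, then $l=i$ and $a'_l=a''_l=0$. The first display then gives $|a'_j|\le4\|p\|/\tau$, and H4 holds for every $L$.

For a concrete case, take $s_t$ i.i.d. standard normal, $\delta_T=T^{-1/2}$, $N=T^2$ and $w=12$. Then H1–H6 hold for any such network with $1\le n=o(N)$ and a large enough $B$. In particular, $n$ may far exceed $T$.

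**Example 2 (H4 cannot simply be deleted).** Take $K=1$, $s_t$ i.i.d. standard normal, $\delta_T=T^{-1/2}$, $N=T$ and $w=8$. Let $y_{tj}=x_{tj}+\epsilon_{tj}$ for $j\ge2$, and

$$y_{t1}=\tfrac12y_{t2}+x_{t1}+\epsilon_{t1}=x_{t1}+\tfrac12x_{t2}+(\epsilon_{t1}+\tfrac12\epsilon_{t2}).$$

The same data thus follow two models with $n=1$. One has its link in $W_1^*$ and the other in $W_2^*$, so no estimator is sign consistent in both.

Both models meet all hypotheses of Theorem 5 of LS except A8, and $\Sigma$ is non-singular in both. Hence that theorem would be false if A8 were read as merely $\kappa(n)>0$ for each $N$ and $T$.

### 4.3 Main results

From now on, $c$ and $C$ are positive constants that may change from line to line. These constants, the $o(\cdot)$ terms and the meaning of "large $N,T$" are deterministic. They are uniform over rows, over points of $\mathcal A$, and over the weights and minimizers considered.

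The first result is the part of Theorem 1 of LS that concerns $\mathcal A$.

**Theorem 1.** *Under H6, for a large enough constant $c_\lambda$,*

$$P(\mathcal A^c)\le\frac{CN^2}{T^{w/2-1}\log^{w/2}(T\vee N)}+\frac C{T\vee N}.$$

*In particular, $P(\mathcal A)\to1$ if $N=o(T^{w/4-1/2}\log^{w/4}T)$.*

Everything else is deterministic on $\mathcal A$. The next lemma collects what we need from this event.

**Lemma 2.** *Assume H1–H5. On $\mathcal A$, for large $N,T$, the following hold for all $i,j$ and all $a\in\mathbb R^{2N}$, $b\in\mathbb R^N$, $g\in\mathbb R^K$.*

(a) *$\|a^{\mathrm T}m\|_T\le C\|a\|_1$, $\ \|b^{\mathrm T}Xg\|_T\le C\|b\|_1\|g\|_1$ and $\|\epsilon_{\cdot i}\|_T\le C$.*

(b) *$|\langle\epsilon_{\cdot i},m_{\cdot j}\rangle|\le(c_\eta+o(1))\delta_T$ and $|\langle\epsilon_{\cdot i},b^{\mathrm T}Xg\rangle|\le o(\delta_T)\|b\|_1\|g\|_1$.*

(c) *If $a\in\mathcal C_i$, then $\|a\|_1\le C\|a_{J_i}\|$ and $\|a^{\mathrm T}m\|_T\ge(1-o(1))\kappa_L\|a_{J_i}\|$.*

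(d) *If some entry of $b$ equals $1$ and $\|b\|_1\le2$, then $\|b^{\mathrm T}Xg\|_T\ge c\|g\|_1$.*

The following proposition covers both stages of the estimation.

**Proposition 1.** *Assume H1–H5 and fix a constant $\bar V$. Suppose that the weights satisfy*

$$\max_Jv_{ij}\le V\le\min_{J^c}v_{ij}\qquad\text{for some }V\in[1,\bar V].$$

*On $\mathcal A$, for large $N,T$, every minimizer $(\xi,\beta)$ of (3.1) has the following properties, where $h_i=\theta_i-\theta_i^*$.*

(i) *$\|\beta-\beta^*\|_1=o(\gamma_T)$.*

(ii) *For every $i$, $h_i\in\mathcal C_i$ and $\|h_{i,J_i}\|\le(4+o(1))V\gamma_Tn_i^{1/2}/\kappa_L^2$. In particular, $\|h_i\|_1\le C\gamma_T$.*

(iii) *If a free coordinate $\theta_{ij}$ is non-zero, then $v_{ij}\le C$.*

We can now state the main result.

**Theorem 2.** *Assume H1–H5. On $\mathcal A$, for large $N,T$,*

$$\mathrm{sign}(\widehat\xi)=\mathrm{sign}(\xi^*).$$

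*Moreover, for every $i$,*

$$\|\widetilde\theta_{i,J_i}-\theta^*_{i,J_i}\|\le\frac{5\gamma_Tn_i^{1/2}}{\kappa_L^2},\qquad\|\widetilde\theta_i-\theta_i^*\|_1\le\frac{5(1+L)\gamma_Tn_i}{\kappa_L^2},\qquad\|\widehat\theta_i-\theta_i^*\|\le\frac{5\gamma_Tn_i^{1/2}}{\kappa_L^2\xi_{\min}^k}.\tag{4.1}$$

With Theorem 1, the signs are correct with probability tending to one, provided H6 holds, $c_\lambda$ is large enough and $N=o(T^{w/4-1/2}\log^{w/4}T)$.

**Remark 1.** The hypotheses of Theorem 5 of LS imply H1–H5, and their event is contained in $\mathcal A$. So Theorem 2 contains that theorem. It does not need the bound on $\lambda_{\min}(\Sigma_{JJ})$, the martingale part of A4, or the events $\mathcal A_2$ and $\mathcal M$. It also drops every rate condition of theirs that is not in H5, including $\lambda_Tn=o(1)$ and $n=o(\gamma_T^{-2k/(k+1)})$.

**Remark 2.** The proofs also apply when the row sum constraints in (3.1) are weak inequalities. A minimizer then exists on $\mathcal A$: the criterion is lower semicontinuous, $\xi$ ranges over a compact set, and the criterion tends to infinity with $\|\beta\|$ by Lemma 2(a) and (d). By Proposition 1(ii), this minimizer satisfies the strict constraints for large $N,T$. So both estimators exist.

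The error bounds of LS require little more. Put

$$\rho_T=\max_{l\le K}\Big|\frac1{NT}\sum_{i,t}\epsilon_{ti}X_{t,il}\Big|.$$

**Corollary 1.** *Assume H1–H5 with $L=3$. On $\mathcal A$, for large $N,T$,*

$$\|\widetilde\xi_J-\xi_J^*\|\le\frac{5\gamma_Tn^{1/2}}{\kappa_3^2},\qquad\|\widehat\xi_J-\xi_J^*\|\le\frac{5\gamma_Tn^{1/2}}{\kappa_3^2\xi_{\min}^k},$$

$$\|\widetilde\xi-\xi^*\|_1\le\frac{20\gamma_Tn}{\kappa_3^2},\qquad\|\widehat\xi-\xi^*\|_1\le\frac{5\gamma_Tn}{\kappa_3^2\xi_{\min}^k}.$$

*Both $\|\widetilde\beta-\beta^*\|_1$ and $\|\widehat\beta-\beta^*\|_1$ are at most $C(\rho_T+\gamma_Tn/N)$.*

The event $\mathcal A_2$ of LS says that $\rho_T<\lambda_T\delta_T^{1/2}N^{1/(2w)-1/2}$. Since $\kappa(n)\le\kappa_3\le C$ and $\xi_{\min}<1$, Corollary 1 contains their Theorem 3 and Corollary 4.

## 5 Conclusion

Under H1–H5, the empty rows determine $\beta$ to an accuracy of $o(\gamma_T)$, and sign recovery reduces to a standard argument within each row. This proves the theorem of LS under weaker hypotheses, which can be satisfied.

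Like LS, we require decaying noise variance and $n=o(N)$. Our results concern global minimizers, and we make no claim about the output of a coordinate descent algorithm. When $n$ is proportional to $N$ there may be no empty rows, and the first step of our proof would have to be replaced.

## 6 Appendix

Throughout, we drop the subscript $T$ from $\gamma_T$, $\delta_T$ and $\lambda_T$.

**Proof of Theorem 1.** We use the Nagaev-type inequality of Wu and Wu [2016, Theorem 2(i)]; see also Liu et al. [2013]. Let $U_t=G(\dots,\omega_{t-1},\omega_t)$ have mean zero, and let $w>2$ and $\alpha>1/2-1/w$. Suppose that

$$\sup_{t_0\ge0}(t_0+1)^\alpha\sum_{t\ge t_0}\|U_t-U_t'\|_{L^w}\le\Delta.$$

Then for all $z>0$, with constants depending only on $w$ and $\alpha$,

$$P\Big(\Big|\sum_{t=1}^TU_t\Big|\ge z\Big)\le\frac{C_1T\Delta^w}{z^w}+C_2\exp\Big(-\frac{C_3z^2}{T\Delta^2}\Big).$$

As in LS, take $U_t=s_{ti}s_{tj}-E(s_{ti}s_{tj})$. Hölder's inequality gives

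$$\|U_t-U_t'\|_{L^w}\le C\big(\|s_{ti}-s'_{ti}\|_{L^{2w}}+\|s_{tj}-s'_{tj}\|_{L^{2w}}\big).$$

So by H6 one constant $\Delta$ serves for all $i,j$. Set $z=T\lambda$, choose $c_\lambda$ with $C_3c_\lambda^2\ge3\Delta^2$, and sum over the $(K+1)^2N^2$ pairs. □

**Proof of Lemma 2.** By (2.2), $m_t=As_t$ for a non-random matrix $A$ with $\|A\|_\infty\le C$. On $\mathcal A$, the sample second moments of $s_t$ are within $\lambda=o(1)$ of their expectations, which are bounded. This gives (a), and also

$$\Big\|T^{-1}\sum_tm_tm_t^{\mathrm T}-\Sigma_0\Big\|_{\max}\le C\lambda.\tag{6.1}$$

For (b), on $\mathcal A$ we have

$$|\langle\epsilon_{\cdot i},x_{\cdot j}\rangle|\le\lambda\delta^{1/2}=o(\delta),\qquad|\langle\epsilon_{\cdot i},\epsilon_{\cdot j}\rangle|\le(\sigma_0^2+\lambda)\delta.$$

By (2.2), the coefficients of $m_{tj}$ on $x_t$ have bounded $L_1$ norm, and those on $\epsilon_t$ have $L_1$ norm at most $(1-\eta)^{-1}$. Both claims follow.

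For (c), $\|a\|_1\le(1+L)n_i^{1/2}\|a_{J_i}\|\le C\|a_{J_i}\|$ by H1. Then (6.1) gives $\|a^{\mathrm T}m\|_T^2\ge(\kappa_L^2-C\lambda)\|a_{J_i}\|^2$, and H4 completes the claim.

For (d), note that $b^{\mathrm T}X_tg=(g\otimes b)^{\mathrm T}x_t$. Hence

$$\|b^{\mathrm T}Xg\|_T^2\ge u\|b\|^2\|g\|^2-\lambda\|b\|_1^2\|g\|_1^2\ge(u/K-4\lambda)\|g\|_1^2.\qquad□$$

**Proof of Proposition 1.** Put $g=\beta-\beta^*$, $d=\|g\|_1$ and $\nu=\gamma(L-1)/(L+1)$. By H5, $\nu/\delta$ is a constant strictly larger than $c_\eta$. Define

$$D_i=P_i(\theta_i)-P_i(\theta_i^*)-\nu\|h_i\|_1.$$

The condition on the weights and the triangle inequality give

$$D_i\ge(V\gamma-\nu)\|h_{i,J_i^c}\|_1-(V\gamma+\nu)\|h_{i,J_i}\|_1.$$

Since $V\ge1$, we have $V\gamma-\nu\ge c\gamma$ and $V\gamma+\nu\le L(V\gamma-\nu)$. Therefore

$$\begin{aligned}&D_i\ge c\gamma\|h_i\|_1&&\text{if row $i$ is empty},\\&D_i>0&&\text{if }h_i\notin\mathcal C_i,\\&D_i\ge-2V\gamma\|h_{i,J_i}\|_1&&\text{always}.\end{aligned}\tag{6.2}$$

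*Step 1: the empty rows determine $\beta$.* The residual in row $i$ is $\epsilon_{\cdot i}-f_i$, where

$$f_i=h_i^{\mathrm T}m+b_i^{\mathrm T}Xg.$$

By Lemma 2(b), $|\langle\epsilon_{\cdot i},f_i\rangle|\le\nu\|h_i\|_1+o(\gamma)d$. Comparing the criterion at $(\xi,\beta)$ with its value at $(\xi^*,\beta^*)$ thus gives

$$\sum_{i=1}^NG_i\le o(\gamma)Nd,\qquad G_i=\tfrac12\|f_i\|_T^2+D_i.\tag{6.3}$$

Suppose row $i$ is empty. Lemma 2(d) and (a) give

$$cd\le\|b_i^{\mathrm T}Xg\|_T\le\|f_i\|_T+C\|h_i\|_1.$$

So one of $\|f_i\|_T$ and $\|h_i\|_1$ is at least a constant multiple of $d$. By (6.2),

$$G_i\ge c\min(d^2,\gamma d).$$

Suppose row $i$ is not empty. If $h_i\notin\mathcal C_i$, then $G_i>0$. If $h_i\in\mathcal C_i$, then Lemma 2(c) and (a) give

$$\|h_{i,J_i}\|_1\le C\|h_i^{\mathrm T}m\|_T\le C(\|f_i\|_T+d).$$

In either case, (6.2) and completing the square give

$$G_i\ge\min\big\{0,\ \tfrac12\|f_i\|_T^2-C\gamma(\|f_i\|_T+d)\big\}\ge-C\gamma(\gamma+d).$$

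At most $n$ rows are not empty, so (6.3) yields

$$c(N-n)\min(d^2,\gamma d)\le Cn\gamma(\gamma+d)+o(\gamma)Nd.$$

Divide by $N\gamma^2$ and use $n=o(N)$. With $z=d/\gamma$, we obtain $\min(z^2,z)\le o(1)(1+z)$. For large $N,T$ this excludes $z\ge1$, and then it gives $z^2=o(1)$. This proves (i).

*Step 2: each row is an ordinary LASSO problem.* Keep $\beta$ at its fitted value and put

$$r_i=y_{\cdot i}-\theta_i^{*\mathrm T}m(\beta)=\epsilon_{\cdot i}-b_i^{*\mathrm T}Xg.$$

By Lemma 2(a), both $\|r_i-\epsilon_{\cdot i}\|_T$ and $\|m_{\cdot j}(\beta)-m_{\cdot j}\|_T$ are at most $Cd=o(\delta)$. Hence Lemma 2(a) and (b) give, for all $i,j$,

$$\|m_{\cdot j}(\beta)\|_T\le C,\qquad|\langle r_i,m_{\cdot j}(\beta)\rangle|\le(c_\eta+o(1))\delta\le\nu.\tag{6.4}$$

Replacing $\theta_i$ alone by $\theta_i^*$ is feasible and cannot lower the criterion. By (6.4), this implies

$$\tfrac12\|h_i^{\mathrm T}m(\beta)\|_T^2+D_i\le0.$$

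Thus $D_i\le0$, and (6.2) shows that $h_i\in\mathcal C_i$ and

$$\tfrac12\|h_i^{\mathrm T}m(\beta)\|_T^2\le2V\gamma n_i^{1/2}\|h_{i,J_i}\|.$$

On the other hand, Lemma 2(c) gives

$$\|h_i^{\mathrm T}m(\beta)\|_T\ge\|h_i^{\mathrm T}m\|_T-Cd\|h_i\|_1\ge(1-o(1))\kappa_L\|h_{i,J_i}\|.$$

The last two displays give the bound on $\|h_{i,J_i}\|$ in (ii). Then $\|h_i\|_1\le C\gamma$ by Lemma 2(c), H1 and H4.

*Step 3: large weights force zeros.* Let $\theta_{ij}\ne0$ be a free coordinate. The criterion is finite at a minimizer, so $v_{ij}<\infty$. Moving $\theta_{ij}$ towards zero preserves the constraints, so the one-sided derivative in that direction is non-negative. With (6.4) and (ii), this gives

$$\gamma v_{ij}\le\big|\langle r_i-h_i^{\mathrm T}m(\beta),\,m_{\cdot j}(\beta)\rangle\big|\le\nu+C\|h_i\|_1\le C\gamma.$$

This proves (iii). □

**Proof of Theorem 2.** Apply Proposition 1 to the LASSO, with $V=1$. Part (ii) gives the first two bounds in (4.1). It also shows that every entry of $\widetilde\xi-\xi^*$ is at most $C\gamma$ in absolute value. By H1, the adaptive weights therefore satisfy

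$$V:=\max_Jv_{ij}=(1+o(1))\xi_{\min}^{-k}\in[1,2\tau^{-k}],\qquad\min_{J^c}v_{ij}\ge(C\gamma)^{-k}\to\infty.$$

So Proposition 1 applies again, with $\bar V=2\tau^{-k}$. Part (iii) gives $\widehat\xi_{J^c}=0$. Part (ii) then gives the last bound in (4.1). It also shows that every entry of $\widehat\xi_J$ is within $C\gamma<\tau$ of its true value, and so has the correct sign. □

**Proof of Corollary 1.** Sum the bounds (4.1), or their squares, over the rows, and use $\|\widehat\xi-\xi^*\|_1\le n^{1/2}\|\widehat\xi_J-\xi_J^*\|$. This gives the four displayed inequalities.

Now let $(\xi,\beta)$ be either estimator, with $h_i$, $g$ and $d$ as above. Comparing it with $(\xi,\beta^*)$, which has the same penalty, gives

$$\tfrac12\sum_i\|b_i^{\mathrm T}Xg\|_T^2\le\sum_i\langle\epsilon_{\cdot i}-h_i^{\mathrm T}m,\ b_i^{\mathrm T}Xg\rangle.$$

The left side is at least $cNd^2$ by Lemma 2(d).

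For an empty row, $h_i=0$ by Proposition 1(ii), so the term on the right equals $\langle\epsilon_{\cdot i},(Xg)_{\cdot i}\rangle$. For any other row, the term differs from this quantity by at most $C\gamma d$, by Lemma 2(a) and (b) and $\|h_i\|_1\le C\gamma$. Hence $cNd^2\le N\rho_Td+Cn\gamma d$, which is the bound on $d$. □
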